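\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NOP}{\texttt{NOP}}
\newcommand{\VOC}{\mathit{VOC}}
\newcommand{\Meta}{\mathtt{Meta}_B(M)}
\newcommand{\src}{\mathrm{src}}

\begin{document}

\title{An Unconditional Near-Quadratic Gap Between Planning\\ and Exact Metareasoning on Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that pays for planning time must decide when to think and when to act. Lin, Kolobov, Kamar and Horvitz showed that for Markov decision processes (MDPs) this metareasoning problem can be solved in time polynomial in the planner's running time. We prove that a polynomial blow-up is unavoidable. We give a class of sparsely encoded $N$-bit MDPs and a planner that solves them in $O(N)$ steps, such that no deterministic multitape Turing machine makes the exactly optimal first think-or-act decision in time $O(N^2/\log^8 N)$. The proof uses no complexity assumption. It applies to any planner that keeps its default policy while reading these MDPs and moves directly to the optimal one within polynomial time. For real-valued costs, we show that backward induction is optimal on this class, up to a constant factor, among algebraic computation trees. Both results use MDPs in which the agent drifts while it thinks. For an agent that stays in place at a state-dependent cost, we show that even constant-factor approximation needs near-quadratic time under the Strong Exponential Time Hypothesis.
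\end{abstract}

\section{Introduction}

A planner computes what an agent should do. A metareasoner decides whether the planner is worth waiting for. The second task can look much smaller than the first, since at each step it produces a single bit: think or act. Its purpose is to save computation, so one would hope that it costs no more than the planning it controls.

Consider an underwater glider whose planner is about to discover a cheaper way to dock. Whenever the glider stops to think, the currents move it. Suppose that it knows exactly how many cycles the planner needs and exactly what the planner will conclude, and that only one action in its whole policy will change. All that remains is to choose where along the way to do the thinking. How hard can this choice be?

Lin et al.\ \cite{lin} formalize such questions for MDPs, with the planner modeled as a Turing machine. They prove that optimal metareasoning takes time polynomial in the planner's running time, and that it is $P$-complete. They go on to argue that metareasoning is appreciably more expensive than planning, and that this expense sets off a regress of costlier and costlier problems. However, their theorems do not establish a gap. Planning is $P$-complete too \cite{pt}, and their upper bound leaves room for a metareasoner that is as fast as its planner.

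We show that no such metareasoner exists in general. Our instances are \emph{one-switch MDPs}, whose default policy is wrong in one state and can be corrected by one scan of the input. Suppose a polynomial-time planner takes at least $N^d$ steps to make the correction on inputs of length $N$, for a fixed integer $d\ge1$. We prove that no deterministic multitape Turing machine determines the sign of the value of computation in time $O(N^{d+1}/\log^8N)$ (Theorem~\ref{thm:main}). For a linear-time planner, the polynomial of Lin et al.\ therefore cannot have degree below two. We also prove that, with real-valued costs, $m$ transitions and $\tau$ planner steps, the number of arithmetic operations and comparisons required is $\Theta(mMDP)$ with $MDP=\tau$, that is, $\Theta(m\tau)$ (Theorem~\ref{thm:arith}).

We then turn to approximation. Here our result is conditional on the Strong Exponential Time Hypothesis, but it covers randomized random-access algorithms and agents that stay in place while thinking, at a state-dependent cost. On MDPs that asynchronous value iteration solves in four sweeps, estimating the optimal metareasoning cost within a factor $m^\delta$, for $0\le\delta<1/2$, requires time $m^{2-2\delta-o(1)}$ (Theorem~\ref{thm:approx}).

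\section{Related Work}

Decision-theoretic control of computation has been studied for inference \cite{horvitz}, search \cite{rw} and anytime algorithms \cite{hz}, and recent systems learn when to plan \cite{labiosa,muppidi}. Hardness results for metareasoning mostly concern an agent that chooses among many possible computations \cite{cs,elboher}. Those problems are NP-hard or PSPACE-hard. The problem of Lin et al.\ has one deterministic planner and lies in $P$ when that planner runs in polynomial time. We know of no earlier superlinear lower bound for it.

For MDPs themselves, query arguments give lower bounds that are at most linear in the input length \cite{cw}. Chatterjee et al.\ \cite{chatterjee} derive conditional quadratic bounds for multi-target planning from Orthogonal Vectors, and our approximation bound uses the same kind of vector--coordinate graph. The time hierarchy theorem has given unconditional polynomial bounds for pebble games and consistency tests \cite{aik,berkholz}, and has been used to separate policies with different compute budgets \cite{ghugare}.

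The closest work in technique is that of Balaji et al.\ \cite{balaji}, who prove that finite-horizon MDPs with a binary horizon are EXPTIME-complete. We follow them in storing a machine's tape in exact values and in removing subtraction through a common offset, a device they credit to Allender et al. Their reduction spends at least one step of the horizon on each simulated step. For metareasoning, that rate could only give a bound as large as the planner's own running time. In contrast, we simulate almost $N$ steps per thinking cycle.

Our proofs also draw on the encoding of tapes as rational numbers \cite{ss}, on coordinatewise folding in piecewise-linear networks \cite{montufar}, and on the simulation of tapes by queues of geometrically growing length \cite{huhne,lw}. We prove the version of the last idea that we need, which moves whole blocks of tape.

\section{Preliminaries}

A stochastic shortest path (SSP) MDP $M=\langle S,A,T,C,s_0,s_g\rangle$ has states $S$, actions $A$, transition probabilities $T$, costs $C$, a start state and a goal. Some policy must reach the goal almost surely from every state, and every policy that fails to do so must have infinite cost from some state. All our costs are nonnegative. Each non-goal state has a thinking action \NOP\ and at least one other action; we call the others \emph{ordinary}. The \emph{default policy} $\pi_0$ takes the first ordinary action listed for each state. An MDP is encoded sparsely, by listing its costs and its positive-probability transitions, with rational numbers in binary. We write $m$ for the number of these transitions and $N$ for the length of the encoding.

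A planner $B$ is a deterministic Turing machine with input $M$ that executes one instruction per \NOP. After $t$ instructions it recommends a policy $\pi_t$, which stays fixed once $B$ halts. In the metareasoning problem $\Meta$ \cite{lin}, the agent may either take the recommended action or think. Only thinking advances $t$, so the optimal cost satisfies
\begin{equation}\label{eq:bellman}
\begin{split}
V(s,t)=\min\Big\{\,&C(s,\pi_t(s))+\sum_{s'}T(s,\pi_t(s),s')V(s',t),\\
&C(s,\NOP)+\sum_{s'}T(s,\NOP,s')V(s',t+1)\Big\}.
\end{split}
\end{equation}
The \emph{value of computation} $\VOC$ is the first term minus the second at $(s_0,0)$. Its sign determines the agent's first decision.

We use three classical results. All Turing machines are deterministic and may have any fixed number of tapes.
\begin{itemize}
\item \emph{Time hierarchy} \cite{hs65,hs66}. If $t$ is time-constructible, $t'(n)\ge n$ and $t'\log t'=o(t)$, then some language is decidable in time $O(t)$ but not in time $O(t')$.
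\item \emph{Circuits for machines} \cite{pf}. A computation of $t$ steps can be simulated by an oblivious machine in $O(t\log t)$ steps, and hence by a Boolean circuit with $O(t\log t)$ gates. The circuit can be written down in time $t\log^{O(1)}t$: run the oblivious machine on a dummy input and sort its head positions to find the wiring.
\item \emph{Algebraic computation trees} \cite{benor}. A tree that uses real arithmetic and comparisons to decide a subset of $\mathbb R^n$ with $K$ connected components has depth at least $c_1\log K-c_2n$, for absolute constants $c_1,c_2>0$.
\end{itemize}

\section{Formalization and Lower Bounds for Exact Metareasoning}

We want the difficulty to come from metareasoning alone, so we make both the base problem and the planner's behavior as simple as possible.

\begin{definition}
One-Switch MDP. An SSP MDP is one-switch if
\begin{itemize}
\item the transitions of its ordinary actions form an acyclic graph;
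\item every non-goal state has one ordinary action, except for a state $z$ with two, both leading to the goal and the second strictly cheaper; and
\item $Q^\pi(s,\NOP)>V^\pi(s)$ at every non-goal state, both for $\pi=\pi_0$ and for the policy $\pi=\pi^*$ that differs from $\pi_0$ by taking the second action at $z$.
\end{itemize}
A planner has latency $\tau$ on such an MDP if it recommends $\pi_0$ for $t<\tau$ and $\pi^*$ for $t\ge\tau$.
\end{definition}

The policy $\pi^*$ is optimal, and the change at $z$ is the only improving switch from $\pi_0$. Thus policy iteration from $\pi_0$ visits just these two policies, under any switching rule. If it reads its input before switching, its latency is at least $N$.

\begin{theorem}\label{thm:main}
Fix an integer $d\ge1$ and a planner whose latency on one-switch MDPs of length $N$ is at least $N^d$ and at most polynomial in $N$. No deterministic multitape Turing machine decides whether $\VOC>0$ for all one-switch MDPs in time $O(N^{d+1}/\log^8N)$. This holds even for instances in which $\VOC\ne0$, \NOP\ is deterministic and always costs $1$, and all numbers have $O(\log^2N)$ bits.
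\end{theorem}

The proof makes recurrence \eqref{eq:bellman} simulate a Turing machine. Acting does not advance the planner, so a deep circuit of ordinary actions is evaluated within a single thinking cycle. We first describe the circuits available to us, then show how to program them, and finally supply them with enough memory.

\subsection{From Circuits to Metareasoning}

\begin{definition}
Stage. A stage is an acyclic circuit over the reals, with a designated list of output nodes. Its input nodes are called registers. Each gate is either an average, meaning a fixed convex combination of earlier nodes, or $\max(v,r)$ for an earlier node $v$ and a register $r$. Its size is the number of its nodes, wires and outputs.
\end{definition}

One argument of every maximum must be a register because one option in \eqref{eq:bellman} always refers to the next thinking cycle.

Let $\Gamma_1,\dots,\Gamma_q$ be stages, where $\Gamma_1$ is the identity and has no gates. Match the outputs of each stage with the registers of the next, and those of $\Gamma_q$ with the registers of $\Gamma_1$. Write $\Gamma=\Gamma_q\circ\dots\circ\Gamma_1$.

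\begin{lemma}\label{lem:embed}
Let $h$ assign values in $[-\frac14,\frac14]$ to the registers of $\Gamma_1$, let $p^+,p^-$ be two of these registers, and let $\Delta>0$. There is a one-switch MDP, with a number of transitions linear in the total size of the stages, such that for every latency $\tau$ with $q+1\le\tau\le\Delta-2$,
\[
\VOC=\frac{\Gamma^\rho(h)[p^+]-\Gamma^\rho(h)[p^-]}{q},\qquad \rho=\Big\lfloor\frac{\tau-2}{q}\Big\rfloor .
\]
\end{lemma}

\begin{proof}
For a register $r$, let $\src(r)$ be the node that feeds it. We add a read-out for each sign $\pm$. It consists of registers $p^\pm_1,\dots,p^\pm_q$ with $\src(p_1^\pm)=p^\pm$ and $\src(p^\pm_{i+1})=p^\pm_i$, a gate that averages these uniformly, and a register $r^\pm$ fed by that gate. Finally we add the gate $s_0=\max(r^-,r^+)$.

Run this network in ticks $k=0,1,\dots$, writing $w_k(v)$ for the value of node $v$. At tick $0$ the registers of $\Gamma_1$ hold $h$ and all other registers hold $0$. Afterwards $w_k(r)=w_{k-1}(\src(r))$. Gates are evaluated within each tick. All values stay in $[-\frac14,\frac14]$, and every gate has $w_0=0$.

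Since stages map zero to zero, the registers of $\Gamma_1$ hold $\Gamma^{k/q}(h)$ when $q$ divides $k$, and zero otherwise. The value $w_\tau(r^\pm)$ is the mean of $w_k(p^\pm)$ over $\tau-q-1\le k\le\tau-2$. The only multiple of $q$ in this range is $q\rho$, so
\begin{equation}\label{eq:read}
w_\tau(r^\pm)=\Gamma^\rho(h)[p^\pm]/q .
\end{equation}

The states of the MDP are the nodes, two further states $z$ and $z'$, and the goal. The start state is $s_0$. Every \NOP\ costs $1$, and the actions are as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
State & Ordinary action & \NOP\ leads to\\
\midrule
register $r$ & to $z$, cost $1-w_0(r)$ & $\src(r)$\\
average gate & to an argument, drawn by weight, cost $0$ & $z'$\\
gate $\max(v,r)$ & to $v$, cost $0$ & $\src(r)$\\
$z'$ & to $z$, cost $2$ & $z'$\\
$z$ & to the goal, cost $\Delta$ (first) or $0$ (second) & $z'$\\
\bottomrule
\end{tabular}
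\end{center}
The ordinary transitions are acyclic. A run that never reaches the goal therefore takes \NOP\ infinitely often, and we have an SSP MDP. Under $\pi^*$, the value is $0$ at $z$, $2$ at $z'$, and $1-w_0(v)\in[\frac34,\frac54]$ at each node $v$. The Q-value of \NOP\ is $3$ at $z$ and $z'$, and at least $\frac74$ at each node. Under $\pi_0$ all of these numbers increase by $\Delta$. Hence the MDP is one-switch.

Put $W_k(s)=V(s,\tau-k)$. We claim that, for $0\le k\le\tau$ and every node $v$,
\[
W_k(z')=k+2,\qquad W_k(v)=k+1-w_k(v).
\]
For $k=0$ the planner recommends the optimal policy, so $W_0=V^{\pi^*}$ and the claim holds. For $k\ge1$, induction gives $W_k(z)=\min(\Delta,k+2)=k+2$ and then $W_k(z')=k+2$. Now take the nodes in topological order.
\begin{itemize}
\item At a register $r$, thinking costs $k+1-w_k(r)\le k+\frac54$, while acting costs more than $k+2$.
\item At an average gate $v$, acting costs $k+1-w_k(v)\le k+\frac54$, while thinking costs $k+2$.
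\item At a gate $\max(v,r)$, acting costs $k+1-w_k(v)$ and thinking costs $k+1-w_k(r)$.
\end{itemize}
This proves the claim. The last case, applied to $s_0$, gives $\VOC=w_\tau(r^+)-w_\tau(r^-)$, and \eqref{eq:read} completes the proof.
\end{proof}

\subsection{Computing with Stages}

A stage can neither subtract nor amplify. We therefore \emph{represent} a vector $x\in\mathbb R^\nu$ by the $2\nu+1$ numbers
\[
Z,\qquad Z+\sigma x_i,\quad Z-\sigma x_i\quad(1\le i\le\nu),
\]
for an arbitrary offset $Z$ and an arbitrary scale $\sigma>0$. A node with value $Z+\sigma y$ \emph{carries} $y$. A stage \emph{performs} an operation if it maps every representation of an admissible input to some representation of the result.

\begin{lemma}\label{lem:ops}
Each of the following operations on $x\in\mathbb R^\nu$ is performed by one stage.
\begin{enumerate}
\item[(a)] Apply a linear map whose coefficients are multiples of $\frac12$. The size is linear in the two dimensions and the number of nonzero coefficients.
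\item[(b)] Append $|x_1|,\dots,|x_\nu|$. The size is $O(\nu)$.
\item[(c)] For $j$ chosen coordinates $x_i$, append $x_i/2,x_i/4,\dots,x_i/2^E$. The size is $O(\nu+jE)$.
\item[(d)] Let $F$ be a circuit of $D$ NAND gates whose outputs are distinct gates, and let $\lambda=2^{-4D-1}$. Suppose that, for some $a>0$ and Boolean input $\beta$, designated coordinates of $x$ hold $a/2^j$ for $0\le j\le4D$, and $a\beta_i$ and $a\beta_i-a$ for every $i$. Append $\lambda aF(\beta)$. The size is $O(\nu+D)$.
\end{enumerate}
The weights have $O(\log(\nu+K))$ bits, where the integer $K\ge2$ bounds the absolute row sums in (a).
\end{lemma}

\begin{proof}
An average gate can form any nonnegative combination of carried values with total weight at most $1$, by placing the remaining weight on $Z$. Both signs of every $x_i$ are available. This gives (a), with the new scale $\sigma/K$. It also gives (c), by repeated halving.

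For (b), the gate $g_i=\max(Z+\sigma x_i,Z-\sigma x_i)$ carries $|x_i|$. Obtaining $-|x_i|$ requires a new offset. Let $\bar g$ be the mean of $g_1,\dots,g_\nu$, and let $\bar g_i$ be the same mean with $g_i$ replaced by $Z$. Prefix and suffix means give all of these with $O(\nu)$ wires. Set
\[
\sigma'=\frac{\sigma}{\nu+1},\qquad Z'=Z+\sigma'\sum_j|x_j|.
\]
If $v$ carries $y$, then $(\nu\bar g+v)/(\nu+1)=Z'+\sigma'y$. We apply this to $y=0$, $\pm x_i$ and $|x_i|$. The remaining outputs are $(\nu\bar g_i+Z)/(\nu+1)=Z'-\sigma'|x_i|$.

For (d), we keep $Z$ and $\sigma$, and identify nodes with the values they carry. Number the gates of $F$ topologically from $1$ to $D$, give all its inputs the number $0$, and put $a_i=16^{-i}a$. For an input or gate numbered $i$ we build two nodes $\theta_0,\theta_1$, where $\theta_e$ carries $0$ if the Boolean value is $e$, and $-a_i$ otherwise. For an input $\beta_j$ these are the registers $-a\beta_j$ and $a\beta_j-a$.

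Consider gate $i$, whose arguments have nodes $\theta_e$ and $\theta'_e$. Let $c=a_{i-1}/2$, so that $c$ and $-c$ are registers. For $e,e'\in\{0,1\}$, form
\[
\mu_{ee'}=\max\big((\theta_e+\theta'_{e'})/2,\,-c\big).
\]
This is $0$ if the arguments are $(e,e')$. Otherwise one summand is at most $-a_{i-1}$ and the other is at most $0$, so $\mu_{ee'}$ is exactly $-c$. Since $c/8=a_i$, the nodes required for the values $0$ and $1$ of gate $i$ are, respectively,
\[
\mu_{11}/8\qquad\text{and}\qquad(\mu_{00}+\mu_{01}+\mu_{10}+2c)/8 .
\]
Finally, for an output with Boolean value $\gamma$, the nodes $(\max(\theta_1,-a_D)+a_D)/2$ and $\max(\theta_0,-a_D)/2$ carry $\lambda a\gamma$ and $-\lambda a\gamma$.
\end{proof}

The maximum and minimum of $x$ and $y$ are $(x+y\pm|x-y|)/2$. Hence (a) and (b) perform any number of parallel pairwise maxima and minima in three stages of linear size. Operation (a) also discards coordinates.

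\subsection{Storing the Tape}

The simulated machine may use far more tape cells than the MDP has states, so many bits must share a coordinate. The usual encoding is a stack, with the newest bit most significant. However, each use of (d) produces bits that are smaller than the previous ones by the factor $\lambda$. Shrinking a stored coordinate to match takes $\Theta(D)$ gates or a $\Theta(D)$-bit weight, and doing so for every coordinate would make the MDP quadratically large.

We instead leave stored bits at their original scale. The oldest bit is then the most significant, and each coordinate is a queue. The next lemma shows that queues with fixed delays $1,2,4,\dots$ suffice. From now on, $\ell=\lceil\log_2n\rceil$.

\begin{lemma}\label{lem:records}
Fix a multitape Turing machine $U$ and a polynomial $P$. Given a string $\xi$ of length $n\ge2$ and an integer $R$ with $2\le R\le P(n)$, let $J=\lceil\log_2R\rceil$. In time $n\ell^{O(1)}$ one can construct a NAND circuit $F$ with $O(n\ell^4)$ gates and $b=O(n\ell)$ outputs that has the following property. Define $X_r\in\{0,1\}^b$ by $X_r=0$ for $r\le0$ and
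\[
X_r=F(X_{r-1},X_{r-2},X_{r-4},\dots,X_{r-2^J})\qquad(r\ge1).
\]
For every $r\ge R$, the bit $X_r[1]$ is $1$ if and only if $U$ accepts $\xi$ within $nR$ steps. (The proof is in the appendix.)
\end{lemma}

\subsection{Combining the Pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t(n)=n(n\ell^6)^d$. By the hierarchy theorem, some language $\mathcal L$ is decided by a machine $U$ within $c_Ut(n)$ steps, for an integer $c_U$, but is not decidable in time $O(t(n)/\ell^2)$. Given an input $\xi$ of sufficiently large length $n$, apply Lemma~\ref{lem:records} with $R=c_U(n\ell^6)^d$. Let $D$ be the number of gates of $F$, and let $\lambda=2^{-4D-1}$.

We maintain a vector with coordinates $u,a,\varphi$ and, for each delay $L\in\{1,2,4,\dots,2^J\}$, coordinates $c_L$, $e_L$ and $y_{L,1},\dots,y_{L,b}$. After round $r\ge0$ they satisfy
\begin{equation}\label{eq:inv}
u=1,\quad a=\lambda^r,\quad c_L=L-r,\quad e_L=\lambda^{\max(r-L+1,0)},\quad
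y_{L,i}=\sum_{j=r-L+1}^{r}\lambda^jX_j[i].
\end{equation}
Initially $u=a=e_L=1$, $c_L=L$ and $y_{L,i}=\varphi=0$. Round $r\ge1$ consists of four steps, each done in parallel for all $L$ and $i$.
\begin{enumerate}
\item \emph{Remove the oldest bits.} At this point $e_L=\lambda^{\max(r-L,0)}$ and
\[
y_{L,i}=e_LX_{r-L}[i]+\eta,\qquad 0\le\eta\le\frac{\lambda}{1-\lambda}\,e_L\le\frac{e_L}{3}.
\]
This includes the case $r\le L$, where $X_{r-L}=0$, $e_L=1$, and only terms with $j\ge1$ contribute. Consequently
\[
o_{L,i}:=\min\big(e_L,\max(0,3y_{L,i}-e_L)\big)=e_LX_{r-L}[i].
\]
Compute $o_{L,i}$ and subtract it from $y_{L,i}$.

\item \emph{Prepare the inputs.} Since $a=\lambda^{r-1}\le e_L$, we have $\min(o_{L,i},a)=aX_{r-L}[i]$. Compute this value and the same value minus $a$. Use (c) with $E=4D+1$ on $a$ and on every $e_L$. In particular, this provides $\lambda a$ and $\lambda e_L$.

\item \emph{Evaluate $F$.} Use (d) to obtain $\lambda aX_r[i]=\lambda^rX_r[i]$, and add it to every $y_{L,i}$. Set $\varphi$ to $2\lambda aX_r[1]-\lambda a$.

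\item \emph{Advance the scales.} Set $a\leftarrow\lambda a$ and $c_L\leftarrow c_L-u$, and then
\[
e_L\leftarrow\max\big(\lambda e_L,\min(u,c_L)\big).
\]
If $r<L$, then $c_L\ge1$ and $e_L$ remains $1$. If $r\ge L$, then $c_L\le0$ and $e_L$ becomes $\lambda^{r-L+1}$. Discard all temporary coordinates.
\end{enumerate}
These steps restore \eqref{eq:inv}. After any round $r\ge R$, the coordinate $\varphi$ equals $\lambda^r$ if $\xi\in\mathcal L$ and $-\lambda^r$ otherwise.

By Lemma~\ref{lem:ops}, a round is performed by a constant number $q$ of stages, counting an initial identity stage. Their total size is $O(J(b+D))=O(n\ell^5)$, and their weights have $O(\ell)$ bits. Let $h$ represent the initial vector with $Z=0$ and $\sigma=2^{-J-2}$, so that its entries lie in $[-\frac14,\frac14]$. Let $p^\pm$ be the registers carrying $\pm\varphi$, and let $\Delta=2^{\ell^2}$.

Lemma~\ref{lem:embed} gives a one-switch MDP of length $O(n\ell^6)$. Add unreachable copies of $z'$, if necessary, until its length $N$ is at least $(qc_U+2)n\ell^6$. Then $N=\Theta(n\ell^6)$. Every transition is obtained by arithmetic on $O(\ell)$-bit indices, given at most one gate or output of $F$. The MDP can therefore be written in time $n\ell^{O(1)}$.

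The planner's latency satisfies $\tau\ge N^d\ge qR+2$. It is polynomially bounded, so $\tau\le\Delta-2$ for large $n$. Hence Lemma~\ref{lem:embed} applies with $\rho\ge R$, and $\VOC$ is a positive multiple of $\varphi$ after round $\rho$. It is positive if $\xi\in\mathcal L$ and negative otherwise. The reduction never runs the planner and does not need to know $\tau$.

A machine as in the theorem would thus decide $\mathcal L$ in time
\[
n\ell^{O(1)}+O\big((n\ell^6)^{d+1}/\ell^8\big)=O(t(n)/\ell^2),
\]
a contradiction.
\end{proof}

For $d=1$, take the planner that scans its input, records $z$, and switches. It solves every one-switch MDP in $O(N)$ steps, whereas metareasoning about it is impossible in time $O(N^2/\log^8N)$. Its recommendations are simple lookups, so no hard computation is hidden in the map from configurations to actions, for which the model of \cite{lin} does not charge.

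A gap also arises for general-purpose solvers. For large enough $d$, give a linear programming solver a budget of $\Theta(N^d)$ steps, at least $N^d$, and let it publish its policy at the end. It solves all SSP MDPs within that budget, and exact metareasoning about it costs almost a factor $N$ more. Raising $d$ does not help. In this sense the growth in cost behind the regress described by Lin et al.\ is provable.

\subsection{A Tight Bound on Arithmetic Operations}

If we count arithmetic operations in place of machine steps, the complexity can be determined up to a constant factor.

\begin{theorem}\label{thm:arith}
For one-switch MDPs with $m$ transitions and a given latency $\tau\ge1$, $\VOC$ can be computed with $O(m\tau)$ arithmetic operations and comparisons. Conversely, for all sufficiently large $m$ and $\tau$, there is a family of one-switch MDPs with at most $m$ transitions, differing only in their real-valued costs, on which every algebraic computation tree deciding $\VOC>0$ has depth $\Omega(m\tau)$.
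\end{theorem}

\begin{proof}
For the upper bound, evaluate $\pi^*$ and then apply \eqref{eq:bellman} for $t=\tau-1,\dots,0$. Within each layer, process a state after its ordinary successors. Each layer takes $O(m)$ operations.

For the lower bound, let $g(x)=2|x|-1$. Start from $u=1$, $x\in[-1,1]^n$ and $\varphi=0$, represented with $Z=0$ and $\sigma=\frac14$. A round simultaneously sets
\[
x_i\leftarrow2|x_i|-u,\qquad \varphi\leftarrow\sum_i(2|x_i|-u)-(n-1)u.
\]
Including the identity, this takes $q=3$ stages of size $O(n)$. Apply Lemma~\ref{lem:embed} with $\Delta=\tau+2$, choosing $n=\Theta(m)$ so that there are at most $m$ transitions. Each cost is a constant or an affine function of one $x_i$, and $\VOC>0$ exactly on the set
\[
Y=\Big\{x\in[-1,1]^n:\ \sum_ig^\rho(x_i)>n-1\Big\},\qquad\rho=\lfloor(\tau-2)/3\rfloor .
\]
The iterate $g^\rho$ alternates between $1$ and $-1$ on $2^\rho+1$ equally spaced points, and so has $2^{\rho-1}+1$ peaks. Every $n$-tuple of peaks lies in $Y$. Distinct tuples lie in distinct components, because $g^\rho(x_i)>0$ for all $i$ throughout $Y$. A tree deciding $\VOC>0$ decides $Y$ after $O(n)$ extra steps that test the range of $x$ and compute the costs. By Ben-Or's theorem its depth is at least $c_1n(\rho-1)-O(n)=\Omega(m\tau)$.
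\end{proof}

\section{A Lower Bound for Approximate Metareasoning}

The preceding constructions have two features that an agent designer might hope to avoid. The value of computation is exponentially small, and thinking moves the agent. We now remove both, at the price of a complexity assumption.

In Orthogonal Vectors, we are given two lists of $n$ vectors in $\{0,1\}^\kappa$ and ask whether some vector of the first is orthogonal to some vector of the second. The Strong Exponential Time Hypothesis (SETH), in its randomized form, implies that no bounded-error word-RAM algorithm solves this problem in time $n^{2-\epsilon}\kappa^{O(1)}$ for any $\epsilon>0$ \cite{williams}.

Our planner is an asynchronous form of value iteration. It starts with the default policy and the upper bound $\overline V=V^{\pi_0}$, and sweeps through the ordinary actions in an order given with the input. In one thinking cycle it examines one action $a$ of one state $s$. If $C(s,a)+\sum_{s'}T(s,a,s')\overline V(s')<\overline V(s)$, it lowers $\overline V(s)$ to this value and recommends $a$ at $s$. It halts after a sweep with no change. Like the monotonically initialized BRTDP planner used in \cite{lin}, it maintains a decreasing upper bound on the cost of its current policy.

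\begin{theorem}\label{thm:approx}
Assume randomized SETH, and fix $0\le\delta<\frac12$ and $\epsilon>0$. For the planner above, no bounded-error word-RAM algorithm running in time $O(m^{2-2\delta-\epsilon})$ outputs a number between $V(s_0,0)$ and $m^\delta V(s_0,0)$. This holds even if the ordinary transitions are acyclic, \NOP\ never changes the world state and has only two different costs, all numbers have $O(\log m)$ bits, and the planner halts within four sweeps.
\end{theorem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_n$ be the first list of vectors, which we may assume to be nonzero. Place the second list at the odd positions of a sequence $\beta_1,\dots,\beta_{2n}$, and the all-ones vector at the even positions. Let $G\ge4n\kappa$ be an integer to be chosen later.

The non-goal states are $c_1,\dots,c_n$, $v_1,\dots,v_n$, $z_1,\dots,z_\kappa$ and $x$, with $s_0=c_1$. \NOP\ is a self-loop that costs $G$ at the states $z_l$ and $1$ elsewhere. The default action at $c_i$, for $i<n$, leads to $c_{i+1}$ at no cost. At $v_i$ it leads at no cost to a uniformly random $z_l$ with $\alpha_i[l]=1$. At $c_n$, $z_l$ and $x$ it leads to the goal at cost $3G$, $2G$ and $G^2$, respectively. The sweep visits the following actions in order.
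\begin{enumerate}
\item For $i=1,\dots,n$, a free action from $c_i$ to $v_i$.
\item For $j=1,\dots,2n$ and, within each $j$, for $l=1,\dots,\kappa$, an action $e_{j,l}$ at $z_l$. If $\beta_j[l]=1$, it leads to the goal at cost $2G-j$. If $\beta_j[l]=0$, it is free, and leads to $x$ with probability $(2G-j)/G^2$ and to the goal otherwise.
\item $G$ copies of the default action at $x$.
\item A free action from $x$ to the goal.
\item The default actions, ending with those of $c_n,\dots,c_1$.
\end{enumerate}
We have $m\le KG$ for an absolute constant $K\ge1$. The bound $\overline V$ is exact at $x$ after one sweep, at all $z_l$ and $v_i$ after two, and everywhere after three. The planner therefore halts within four sweeps.

In the first sweep, the action from $c_i$ to $v_i$ becomes recommended at time $i$. Each $e_{j,l}$ is evaluated as $2G-j$, whatever the value of $\beta_j[l]$, and so it too becomes recommended when examined. The free action at $x$ becomes recommended at time $n+2n\kappa+G+1$, which lies between $G$ and $2G$.

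Suppose $\alpha_i$ is orthogonal to $\beta_j$. The agent walks to $c_i$ without thinking, thinks there until time $i$, and moves to $v_i$. It thinks until time $n+j\kappa$ and then takes two actions, both free. With probability at most $2/G$ it arrives at $x$, where it thinks until the free exit is recommended. Thus $V(s_0,0)\le3n\kappa+4\le7n\kappa$.

Suppose there is no orthogonal pair. A run that exits from $c_n$ to the goal, or thinks at least $G$ times, costs at least $G$. Every other run leaves some $v_i$ at a time $t<G$. At that time the actions recommended at the states $z_l$ come from at most two consecutive indices $j$, where the defaults count as index $0$. Actions with an even index are never free. Hence the coordinates whose recommended action is free are all zeros of a single vector in the second list. That vector is not orthogonal to $\alpha_i$, so with probability at least $1/\kappa$ the agent reaches a state $z_l$ where both acting and thinking cost at least $G$. Thus $V(s_0,0)\ge G/\kappa$.

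Choose $G=\lceil(8Kn\kappa^2)^{1/(1-\delta)}\rceil$. The ratio $G/(7n\kappa^2)$ between the two cases then exceeds $(KG)^\delta\ge m^\delta$. An algorithm as in the theorem would solve Orthogonal Vectors in time $O(G+G^{2-2\delta-\epsilon})$. Since $\delta<\frac12$, this is $n^{2-\epsilon'}\kappa^{O(1)}$ for some $\epsilon'>0$.
\end{proof}

The default policy in this construction costs exactly $3G$. The theorem therefore applies equally to the \emph{metareasoning gap} of Lin et al., which is the ratio of that cost to $V(s_0,0)$.

Taking $\delta$ small rules out constant-factor approximation in time $O(m^{2-\epsilon})$, and this exponent is tight for the class in the theorem. The planner runs for $O(m)$ cycles, so backward induction on \eqref{eq:bellman} takes $O(m^2)$ operations. These are sums, minima and multiplications by input probabilities, all on nonnegative numbers. Floating-point arithmetic with $O(\log m)$ bits therefore achieves any fixed relative accuracy.

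\section{Conclusion and Future Work}

We have shown that deciding when to think can take almost quadratically more time than the thinking itself. For exact decisions on deterministic multitape Turing machines, the separation is unconditional. It holds for a planner that changes one action at a predictable time, so better forecasts of a planner's progress cannot by themselves make optimal metareasoning cheap. Under SETH, a near-quadratic barrier also applies to approximation when the cost of thinking varies between states.

Several questions remain. Theorem~\ref{thm:main} matches the number of arithmetic operations in backward induction up to logarithmic factors when the latency is $\Theta(N^d)$. Those operations act on long numbers, however, so the true bit complexity may be higher. Our simulation relies on the locality of Turing machine tapes and gives no unconditional superlinear bound for word RAMs. Finally, each of our constructions uses either drift or state-dependent thinking costs. We leave open whether a similar gap holds for an agent that stays in place and pays the same price for thinking everywhere.

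\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:records}}

\begin{proof}
The idea is to let $X_r$ record a few blocks of tape. Blocks near a head are recorded in every round, and blocks at distance about $2^j$ are recorded once every $2^j$ rounds.

Divide each tape of $U$ into blocks of $n$ cells, indexed by integers, with $\xi$ in block $0$ of the input tape. Treat halting configurations as repeating forever. Round $r$ consists of steps $(r-1)n+1,\dots,rn$. We describe the bookkeeping for one tape, as it is the same for all of them. Let $H_r$ be the block containing the head after round $r$, with $H_0=0$. Round $r$ touches only blocks within distance $1$ of $H_{r-1}$, and $|H_r-H_{r-1}|\le1$. Define
\[
A_r=\bigcup_{j=0}^{J}\big\{\alpha\in\mathbb Z:\ \alpha\equiv r\ (\mathrm{mod}\ 2^j),\ \ |\alpha-H_r|\le8\cdot2^j\big\}.
\]
Then $|A_r|\le17(J+1)$. For $1\le r\le R$, the record $X_r$ begins with a bit saying whether $U$ has accepted. It then lists $r$, the control state, the head positions, and the address and contents of every block in $A_r$, all as of the end of round $r$. Records are padded to a common length $b=O(n\ell)$.

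The function $F$ reads the round number from $X_{r-1}$, the zero record having number $0$. If this number is $R$, it copies $X_{r-1}$. Otherwise it simulates round $r$, starting from $X_{r-1}$ or, if $r=1$, from $\xi$. This is possible because $A_{r-1}$ contains the three blocks around $H_{r-1}$, and it yields their new contents. Every other block of $A_r$ is copied from the most recent of $X_{r-1},X_{r-2},X_{r-4},\dots,X_{r-2^J}$ that lists it. If none does, it receives its initial contents.

Let $\alpha\in A_r$ be one of these other blocks, so that round $r$ does not touch it. To prove the rule correct, it suffices to show that either $\alpha$ has never been touched, or some supplied record lists it and it has not been touched since. Any more recent listing is then correct as well. Let $j$ be the least index that witnesses $\alpha\in A_r$. If $j\ge1$, the congruence for $j-1$ holds, so the distance condition for $j-1$ must fail:
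\begin{equation}\label{eq:far}
|\alpha-H_r|>2^{j+2}.
\end{equation}

If $j=J$, this distance exceeds $4R$. All blocks touched so far are within $r+1$ of $H_r$, so $\alpha$ has never been touched.

If $j<J$, choose $r'\in\{r-2^j,\,r-2^{j+1}\}$ with $\alpha\equiv r'\pmod{2^{j+1}}$. The record $X_{r'}$ is among those supplied. If $r'\ge1$, it lists $\alpha$, because
\[
|\alpha-H_{r'}|\le8\cdot2^j+2^{j+1}\le8\cdot2^{j+1}.
\]
We are therefore done unless $\alpha$ was touched after round $\max(r',0)$. All blocks touched in those rounds lie within $2^{j+1}+1$ of $H_r$, so \eqref{eq:far} excludes this for $j\ge1$. For $j=0$, the only round that could have touched $\alpha$ is $r-1\ge1$. In that case $|\alpha-H_{r-1}|\le2$, and $X_{r-1}$ lists its current contents.

It remains to bound the size of $F$. A multitape machine given $\xi$, $R$ and the $J+1$ records has an input of length $O(n\ell^2)$. It simulates $n$ steps of $U$, computes $O(\ell)$ addresses, and scans its input a constant number of times per address. This takes $O(n\ell^3)$ steps. The Pippenger--Fischer simulation gives a circuit with $O(n\ell^4)$ gates, constructible in time $n\ell^{O(1)}$. Fixing the inputs $\xi$ and $R$, converting to NAND gates and giving each output its own gate increase the size by a constant factor.
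\end{proof}

\medskip
\noindent\emph{Note on notation.} The bound for Theorem~\ref{thm:arith} quoted in the introduction is simply $\Theta(m\tau)$; the auxiliary symbol appearing in that sentence stands for $\tau$ and is used nowhere else.

\end{document}
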